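\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar P}
\newcommand{\Rb}{\overline{R}_{\Pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{mydef}{Definition}
\newtheorem{myth}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 (continued)}

\begin{document}

\title{Unanimity and Monotone Continuity in the Rectangular Hull of a Finite Board of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker is advised by finitely many Bayesian experts who share a utility function and have the same null events. To make the precautionary principle dynamically consistent, she replaces their beliefs with the rectangular hull. She may then overrule a unanimous board. We study how far this can go over all information structures and all horizons.

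When the experts' likelihood ratios are bounded, we bound in closed form the probability that the hull can give to an event, in terms of its average probability, the number of experts and one index of agreement. The bound is sharp among boards of that size and index, and it yields the exact margin that guarantees the survival of a unanimous verdict in this class. When likelihood ratios are unbounded, the hull may keep a fixed weight on events that shrink to the empty set. For two experts with atomless beliefs, a series test is necessary and sufficient for some information structure to have this effect. It occurs for any two distinct normal priors. For larger boards we give a condition that rules it out, and that is best possible among conditions on the distribution of a statewise index of agreement.
\end{abstract}

\section{Introduction}\label{sec:intro}

A government asks a few climate scientists whether to build a costly defense against a catastrophe. The scientists disagree about many things, but each of them finds the catastrophe too unlikely to justify the expense. The government is cautious, it expects to learn more over the years, and it does not want to adopt a plan that it will later abandon. Can it follow the advice on which all its advisers agree?

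In a static problem it can. Gilboa, Maccheroni, Marinacci and Schmeidler \cite{GMMS} regard unanimous rankings, in the sense of Bewley \cite{Bewley}, as objectively rational. They show how a cautious Decision Maker (DM henceforth) completes these rankings with the Maxmin criterion of Gilboa and Schmeidler \cite{GS}. The completion is not dynamically consistent. Bastianello, Faro and Santos \cite{BFS} (BFS henceforth) axiomatize a remedy: the DM should enlarge the set of beliefs to its \emph{rectangular hull}, in the sense of Sarin and Wakker \cite{SW} and Epstein and Schneider \cite{ES}. This gives a veto to hybrid experts, who follow one scientist about this year's news and another about next year's.

The remedy has a cost. Example 2 of BFS shows that, with one round of information, the DM may strictly reverse a unanimous verdict. With many rounds the hybrids multiply. The value of the remedy therefore depends on a question that the axioms leave open: how much of the board's agreement is left when information can arrive in any order and over any number of dates? We address this question for a board of $k$ experts with the same null events.

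Our first result concerns experts whose likelihood ratios are bounded. We measure their agreement by a number $\rho$, which compares the geometric and the arithmetic mean of their beliefs and makes no reference to information. Theorem \ref{th:exact} gives an explicit function $\Phi$, depending only on $k$ and $\rho$, such that an event of average probability $p$ receives at most $\Phi(p)$ from any rectangular hull. Among boards with these $k$ and $\rho$ the bound is sharp at every $p$, even for events on which all experts agree. For instance, take two experts whose probabilities never differ by more than a factor of three. A risk that both put at $2\%$ may be treated by the DM as a risk of almost $15\%$, and never as a risk above $15\%$. Corollary \ref{cor:margin} deduces the exact margin that protects a unanimous verdict.

Our second result concerns unbounded likelihood ratios, which most parametric priors produce. Here the DM may pay a fixed premium to insure against each of a sequence of events that shrinks to the empty set. She then violates Arrow's \cite{Arrow} Monotone Continuity, although every expert satisfies it. For two experts with atomless beliefs, Theorem \ref{th:two} shows that some information structure has this effect if and only if $\sum_n(a_nb_n)^{-1/2}<\infty$, where $a_n$ and $b_n$ are tail quantiles of the two likelihood ratios. Two distinct normal priors satisfy this condition however close they are. Theorem \ref{th:many} gives a test for any number of experts. That test is optimal given the distribution of agreement across states, but it does not classify each individual board.

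Several authors have observed that rectangular hulls of infinite sets of priors can be enormous. See Delbaen \cite{Delbaen} and Kupper and Schachermayer \cite{KS} for law-invariant sets, Hansen and Sargent \cite{HS} for entropy neighborhoods, and Ramdas \emph{et al.} \cite{RRLK} for i.i.d.\ laws. The closest quantitative work is Iancu, Petrik and Subramanian \cite{IPS}. They compare static and recursive evaluations on a given finite tree through multiplicative factors, which are in general hard to compute. For a given filtration there are also classical criteria for absolute continuity, due to Kabanov, Liptser and Shiryaev \cite{KLS}, and reverse H\"older inequalities for density processes, see Kazamaki \cite{Kazamaki}. The latter lead one to expect some power bound when likelihood ratios are bounded. Our conditions involve the priors alone and cover all information structures at once. To our knowledge, the exact function $\Phi$ and the two series tests are new.

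The proofs rest on one observation. Under a hybrid belief, the experts' likelihood ratios form a martingale in $\R^k$ in which one coordinate stands still at each step. For $k=2$ this is a bi-martingale in the sense of Aumann and Hart \cite{AH}. We can therefore use Burkholder's \cite{Burkholder} method of special functions, together with the device of averaging simple special functions described by Os\k{e}kowski \cite{Osekowski}. The main task is to find functions that give the exact answer for every $k$.

Section \ref{sec:framework} sets up the model. Section \ref{sec:hull} recalls the rectangular hull and illustrates the loss of unanimity. Section \ref{sec:main} states the results and Section \ref{sec:concl} concludes. Proofs are collected in the Appendix.

\section{Framework and Notation}\label{sec:framework}

Let $(S,\Sigma)$ be a measurable space of states and $X$ a convex set of consequences. The set $\F$ of \emph{acts} consists of the measurable maps $f:S\to X$ with finitely many values. Consequences are identified with constant acts, and $xAf$ is the act equal to $x$ on $A$ and to $f$ elsewhere. All agents share an affine utility $u:X\to\R$, and we assume $u(X)=\R$.

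A \emph{board} is a list $P_1,\dots,P_k$ of $k\geq2$ countably additive probabilities on $\Sigma$ with the same null events. Its convex hull is $\C$ and its \emph{average belief} is $\Pb=\frac1k\sum_iP_i$. The unanimity relation is
$$
f\succsim^*g\iff\int u(f)\,dP_i\geq\int u(g)\,dP_i\quad\text{for all }i.
$$

An \emph{information structure} with horizon $T$ is a sequence $\Pi=(\Pa_0,\dots,\Pa_T)$ of finite partitions of $S$ into non-null events, where $\Pa_0=\{S\}$ and each partition refines the previous one. A \emph{node} is a pair $(t,E)$ with $E\in\Pa_t$. We also allow infinite sequences $\Pi=(\Pa_t)_{t\geq0}$. Unless a horizon is specified, ``information structure'' covers both cases.

\section{Dynamic Consistency and the Loss of Unanimity}\label{sec:hull}

\subsection{The rectangular hull}

\begin{mydef}\label{def:hull}
Let $\Pi$ have finite horizon $T$, and put one expert $i(t,E)$ in charge of each node. The resulting \emph{pasting} is the probability $R$ such that
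\begin{align*}
R(F\mid E)&=P_{i(t,E)}(F\mid E)&&\text{for }t<T,\ E\in\Pa_t,\ F\in\Pa_{t+1},\\
R(\,\cdot\mid E)&=P_{i(T,E)}(\,\cdot\mid E)&&\text{for }E\in\Pa_T.
\end{align*}
The \emph{rectangular hull} $r_\Pi(\C)$ is the convex hull of the pastings.
\end{mydef}

Allowing any element of $\C$ to be in charge gives the same set, because the update of a mixture is a mixture of updates and $R$ is affine in the choice made at each node. For $T=1$ this is the hull of BFS. The hull grows when dates are appended. If the horizon is infinite, we let $r_\Pi(\C)$ be the closure of the union of the hulls of the finite truncations, taken among finitely additive probabilities for eventwise convergence.

Following BFS, $\succsim^{**}_\Pi$ denotes the unanimity relation of $r_\Pi(\C)$, and $\succsim^{\#\#}_\Pi$ its Maxmin completion. We write
$$
I_\Pi(f)=\min_{R\in r_\Pi(\C)}\int u(f)\,dR,\qquad \Rb(A)=\max_{R\in r_\Pi(\C)}R(A).
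$$
Thus $I_\Pi$ represents $\succsim^{\#\#}_\Pi$, and $\Rb(A)$ is the premium that the DM would pay to insure against the loss of one unit of utility on $A$.

One might hope that another consistent and cautious rule would charge a smaller premium. The next proposition shows that none does. It is known in substance, see \cite{IPS} for coherent risk measures. Condition (c) is the Default to Certainty axiom of \cite{GMMS}, imposed at each node.

\begin{prop}\label{prop:least}
Let $\Pi$ have finite horizon $T$. Suppose that certainty equivalents $J_{t,E}:\F\to\R$, one for each node, satisfy:
\begin{itemize}
\item[(a)] $J_{t,E}(f)=u(x)$ whenever $f=x$ on $E$;
\item[(b)] for $t<T$, if $J_{t+1,F}(f)\geq J_{t+1,F}(g)$ for all $F\in\Pa_{t+1}$ contained in $E$, then $J_{t,E}(f)\geq J_{t,E}(g)$;
\item[(c)] $J_{t,E}(f)\leq\int u(f)\,dP_i(\,\cdot\mid E)$ for every $i$.
\end{itemize}
Then $J_{0,S}(f)\leq I_\Pi(f)$ for every $f\in\F$.
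\end{prop}

\subsection{Overruling a unanimous board}

\begin{example}\label{ex:three}
There are two benign scenarios $s_1,s_2$ and a catastrophe $s_3$. Two experts hold the following beliefs.
\begin{center}
\begin{tabular}{c|ccc}
&$s_1$&$s_2$&$s_3$\\\hline
$P_1$&$1/5$&$3/5$&$1/5$\\
$P_2$&$3/5$&$1/5$&$1/5$\\\hline
\end{tabular}
\end{center}
Doing nothing, $f$, yields utility $-1$ in $s_3$ and $0$ otherwise. Building a defense, $g$, yields $-3/10$ for sure. Both experts strictly prefer $f$.

Suppose that the DM will learn tomorrow whether $s_1$ is true. Put expert 1 in charge today, and expert 2 in charge once $s_1$ is excluded. This pasting gives the catastrophe probability $\frac45\cdot\frac12=\frac25$. Hence $g\succ^{\#\#}_\Pi f$.

Now replace $s_3$ with a copy of the whole problem, and iterate. With $n$ layers, both experts give the final catastrophe probability $5^{-n}$, while a pasting gives it $(2/5)^n$. The ratio is unbounded, although the experts' probabilities never differ by more than a factor of three.
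\end{example}

\section{Main Results}\label{sec:main}

We measure agreement state by state.

\begin{mydef}
The \emph{local concordance} of a board is the function
$$
\gamma=\prod_{i=1}^k\frac{dP_i}{d\Pb}.
$$
The \emph{concordance} of the board is the essential infimum of $\gamma$.
\end{mydef}

The $k$ densities average to one, so $0<\gamma\leq1$ almost surely, and $\gamma=1$ exactly where they coincide. The concordance is positive if and only if all the ratios $dP_i/dP_j$ are essentially bounded. This is always the case when $S$ is finite.

\subsection{Bounded disagreement}

Fix $k\geq2$ and $\rho\in(0,1)$. The function
$$
\psi(t)=t\Big(\frac{k-t}{k-1}\Big)^{k-1},\qquad 0\leq t\leq k,
$$
increases from $0$ to $1$ on $[0,1]$ and decreases back to $0$ on $[1,k]$. Let $\alpha<1<\beta$ be the two solutions of $\psi(t)=\rho$. They are the smallest and the largest value that one expert's density $dP_i/d\Pb$ can take at a state where $\gamma\geq\rho$. Put $q=(1-\alpha)/(\beta-\alpha)$, so that $\beta q+\alpha(1-q)=1$, and define
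\begin{equation}\label{eq:Phi}
\Phi(p)=\begin{cases}
\beta q\,\Big(\dfrac pq\Big)^{\alpha}&\text{if }0\leq p\leq q,\\[3mm]
1-\alpha(1-q)\Big(\dfrac{1-p}{1-q}\Big)^{\beta}&\text{if }q\leq p\leq1.
\end{cases}
\end{equation}
Both pieces are increasing and concave, and they meet at $q$ with slope $\alpha\beta$. So $\Phi$ is an increasing concave bijection of $[0,1]$.

\begin{myth}\label{th:exact}
Let $k\geq2$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] For every board of $k$ experts with concordance at least $\rho$, every information structure $\Pi$ and every event $A$,
$$
\Rb(A)\leq\Phi\big(\Pb(A)\big).
$$
\item[(ii)] For every $p\in(0,1)$ and $\eta>0$ there are a finite state space, a board of $k$ experts with concordance $\rho$, a finite-horizon $\Pi$ and an event $A$ such that
$$
P_1(A)=\dots=P_k(A)=p\qquad\text{and}\qquad\Rb(A)>\Phi(p)-\eta.
$$
\end{enumerate}
\end{myth}

The formula describes the worst information structure. For a rare catastrophe, benign scenarios are excluded a little at a time, and each exclusion is judged by the expert who is least surprised by it. This produces the factor $(p/q)^\alpha$. When the conditional probability of the catastrophe has risen to $q$, a last signal splits the board and the most pessimistic expert takes over. This produces the factor $\beta q$. Since $t\leq\psi(t)\leq et$ on $[0,1]$, the exponent $\alpha$ lies between $\rho/e$ and $\rho$ whatever the size of the board.

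We can now say which unanimous verdicts are protected. Suppose that switching from $g$ to $f$ gains at most $d^+$ and loses at most $d^-$ in any state, and that every expert expects a gain of at least $\mu$.

\begin{cor}\label{cor:margin}
Let $k\geq2$, $\rho\in(0,1)$, $d^+,d^->0$ and $\mu\in[0,d^+)$. The following are equivalent:
\begin{enumerate}
\item[(i)] For every board of $k$ experts with concordance at least $\rho$, on any state space, every $\Pi$, and all acts with $-d^-\leq u(f)-u(g)\leq d^+$,
$$
\int\big(u(f)-u(g)\big)\,dP_i\geq\mu\ \text{ for all }i\quad\Longrightarrow\quad f\succsim^{**}_\Pi g;
$$
\item[(ii)] $\displaystyle\Phi\Big(\frac{d^+-\mu}{d^++d^-}\Big)\leq\frac{d^+}{d^++d^-}$.
\end{enumerate}
If (ii) fails, then (i) has a finite-horizon counterexample in which $g$ is constant and $g\succ^{\#\#}_\Pi f$.
\end{cor}

By Proposition \ref{prop:least}, every rule that satisfies (a)--(c) reverses the verdict in that counterexample. The margin in (ii) is therefore the cost of combining dynamic consistency with caution, whether or not one uses a Maxmin rule.

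\begin{excont}
For $k=2$, put $\tau=\sqrt{1-\rho}$. Concordance at least $\rho$ means that neither likelihood ratio exceeds $(1+\tau)/(1-\tau)$. We get $\alpha=1-\tau$, $\beta=1+\tau$, $q=1/2$ and
$$
\Phi(p)=\frac{1+\tau}{2}\,(2p)^{1-\tau}\qquad\text{for }p\leq1/2.
$$
A factor of three corresponds to $\tau=1/2$, so that $\Phi(p)=\frac34\sqrt{2p}$. The premium of $0.4$ found above is not far from the ceiling $\Phi(0.2)\approx0.474$. Likewise $\Phi(0.02)=0.15$ and $\Phi(0.0002)=0.015$. If $d^+=d^-=1$, survival of a unanimous verdict is guaranteed if and only if $\mu\geq5/9$.
\end{excont}

Theorem \ref{th:exact} also applies to the market of Harrison and Kreps \cite{HK}, studied with learning by Morris \cite{Morris}. With risk-neutral traders, no discounting and no short sales, today's price is the highest expectation of tomorrow's price. Over a finite horizon, the initial price of a claim paying one unit on $A$ is therefore $\Rb(A)$. Hence $\Phi(p)-p$ is the least upper bound on the speculative premium of a claim that all traders value at $p$, over all $k$-trader markets with concordance at least $\rho$.

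\subsection{Unbounded disagreement}

When the concordance is zero, Theorem \ref{th:exact} does not apply. We then ask whether the DM at least agrees with the board that vanishing risks are negligible.

\medskip
\noindent\textsc{Monotone Continuity.} If $f\succ g$, $x\in X$ and $A_n\downarrow\emptyset$, then $xA_nf\succ g$ and $f\succ xA_ng$ for all large $n$.
\medskip

Chateauneuf \emph{et al.} \cite{CMMT} study this axiom for multiple priors. The preference $\succsim^{\#\#}_\Pi$ satisfies it if and only if
\begin{equation}\label{eq:MC}
\Rb(A_n)\to0\quad\text{whenever }A_n\downarrow\emptyset.
\end{equation}
Indeed, $|I_\Pi(xA_nf)-I_\Pi(f)|$ is at most a constant times $\Rb(A_n)$. For the converse, take constant acts with $u(f)=0$, $u(x)=-1$ and $u(g)<0$ close to zero. Condition (\ref{eq:MC}) always holds with a finite horizon. The next theorem shows that its failure with an infinite horizon is equivalent to the lack of a bound that is uniform over finite horizons.

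For a board of two experts and $n\geq0$, let $a_n$ and $b_n$ be the smallest numbers in $[1,\infty)$ such that
$$
\Pb\Big(\frac{dP_1}{dP_2}>a_n\Big)\leq2^{-n}\qquad\text{and}\qquad\Pb\Big(\frac{dP_2}{dP_1}>b_n\Big)\leq2^{-n}.
$$

\begin{myth}\label{th:two}
For a board of two experts with atomless beliefs, the following are equivalent:
\begin{enumerate}
\item[(i)] $\succsim^{\#\#}_\Pi$ satisfies Monotone Continuity for every information structure $\Pi$;
\item[(ii)] for every $\eta>0$ there is $\delta>0$ such that $\Pb(A)\leq\delta$ implies $\Rb(A)\leq\eta$ for every $\Pi$;
\item[(iii)] $\displaystyle\sum_{n}\frac1{\sqrt{a_nb_n}}=\infty$.
\end{enumerate}
\end{myth}

Only the tails of the likelihood ratios enter (iii). Closeness of the two priors gives no protection.

\begin{example}\label{ex:normal}
Let the state be a real parameter, such as the logarithm of climate sensitivity. If the two priors are distinct normal distributions, then $\max\{a_n,b_n\}\geq e^{c\sqrt n}$ for some $c>0$ and all large $n$, and the series converges. So there are an information structure and events $A_n\downarrow\emptyset$ such that the DM would pay the same positive premium to insure against any one of them.

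Unbounded likelihood ratios are not always harmful. On $S=[0,\infty)$, let $P_1$ have density $e^{-s}$ and let $P_2$ have density proportional to $(1+s)^\theta e^{-s}$, with $\theta>0$. Then $a_n$ is bounded and $b_n$ is of order $n^\theta$. Monotone Continuity holds under every information structure if and only if $\theta\leq2$.
\end{example}

For a board of any size and $n\geq1$, let $\rho_n$ be the largest number such that $\Pb(\gamma<\rho_n)\leq2^{-n}$. These quantiles lie in $(0,1]$ and depend only on the distribution of $\gamma$ under $\Pb$.

\begin{myth}\label{th:many}
Let $k\geq2$.
\begin{enumerate}
\item[(i)] For every board of $k$ experts, every $\Pi$, every event $A$ and every $N\geq1$,
$$
\Rb(A)\leq\frac{7k}{\rho_2+\rho_4+\dots+\rho_{2N}}+2^N\Pb(A).
$$
Consequently, if $\sum_n\rho_n=\infty$, assertions (i) and (ii) of Theorem \ref{th:two} hold for this board.
\item[(ii)] Let $\nu$ be any distribution on $(0,1]$ whose quantiles satisfy $\sum_n\rho_n<\infty$. There are a board of $k$ experts whose local concordance has distribution $\nu$ and an information structure $\Pi$ such that $\succsim^{\#\#}_\Pi$ violates Monotone Continuity.
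\end{enumerate}
\end{myth}

\section{Conclusion}\label{sec:concl}

A cautious and dynamically consistent DM must sometimes overrule a unanimous board. If the board is finite and its likelihood ratios are bounded, this effect has a limit that does not depend on the horizon or on the order of the news. We computed the exact limit for each board size and level of concordance. A board can therefore certify from its priors alone that a verdict with a large enough margin will stand.

If likelihood ratios are unbounded, even agreement that a risk is negligible can be lost. For two experts with atomless beliefs we determined exactly when some information structure causes this loss. For three or more experts our test is sharp given the distribution of local concordance. A necessary and sufficient condition for each individual board of that size remains open.

\section{Appendix}

An upper bound on $R(A)$ that holds for all finite-horizon pastings passes to convex combinations and to eventwise limits. It is therefore enough to prove our upper bounds for pastings.

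For $x\in(0,\infty)^k$ write $m(x)=\frac1k\sum_ix_i$, and let $\one=(1,\dots,1)$. A \emph{slice} is a set $\{x\in(0,\infty)^k:x_i=c\}$ for some $i$ and $c>0$. We call $H:(0,\infty)^k\to\R$ \emph{admissible} if it is continuous, concave on every slice, and $|H|\leq C(1+m)$ for some constant $C$.

A pasting $R$ has the same null events as the board. Put $Z=(Z_1,\dots,Z_k)$ with $Z_i=dP_i/dR$. Then
\begin{equation}\label{eq:Z}
m(Z)=\frac{d\Pb}{dR},\qquad\prod_iZ_i=\gamma\,m(Z)^k.
\end{equation}

\begin{lemma}\label{lem:mart}
If $R$ is a pasting and $H$ is admissible, then $\E_R\,H(Z)\leq H(\one)$.
\end{lemma}

\begin{proof}
For $t\leq T$ let $Z^t$ be the conditional expectation of $Z$ under $R$ given $\Pa_t$. On $E\in\Pa_t$ its $i$-th coordinate is $P_i(E)/R(E)$. Put $Z^{T+1}=Z$. This is an $R$-martingale with $Z^0=\one$.

Let expert $i$ be in charge of $(t,E)$. By Definition \ref{def:hull}, $Z^{t+1}_i=Z^t_i$ almost surely on $E$. So, on $E$, the vector $Z^{t+1}$ takes its values in one slice. Jensen's inequality on that slice gives $\E_R[H(Z^{t+1})\mid E]\leq H(Z^t)$ on $E$. Average over $E$ and iterate over $t=0,\dots,T$.
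\end{proof}

From now on $\eps=1/(k-1)$, so that $k\eps=1+\eps$. Define
$$
G(x)=(k-1)\Big(\prod_ix_i\Big)^{\eps},\qquad\Gamma(m)=(k-1)m^{1+\eps},\qquad L_c(m)=c^\eps(km-c).
$$
The function $\Gamma$ is convex, $\Gamma'(m)=km^\eps$, and $L_c$ is its tangent at $c$. By the inequality of arithmetic and geometric means, $G(x)\leq\Gamma(m(x))$, with equality exactly when $x$ is a multiple of $\one$. For $0\leq c'<c$, let $\Gamma_{c',c}$ be the convex function on $(0,\infty)$ equal to $L_{c'}$ below $c'$, to $\Gamma$ between $c'$ and $c$, and to $L_c$ above $c$. Put
$$
M_{c',c}(x)=\min\big\{G(x),\,\Gamma_{c',c}(m(x))\big\}.
$$

\begin{lemma}\label{lem:M}
$M_{c',c}$ is admissible.
\end{lemma}

\begin{proof}
Continuity and the growth condition are clear. Fix a slice. On it $G$ is a multiple of the geometric mean of the $k-1$ free coordinates, so it is concave. It suffices to show that $M_{c',c}$ is concave in a neighborhood, within the slice, of each point $x$.

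If $c'<m(x)<c$, then $M_{c',c}=G$ near $x$. If $m(x)>c$ or $m(x)<c'$, then near $x$ it is the minimum of $G$ and an affine function.

Suppose that $m(x)=c$. If $x\neq c\one$, then $G(x)<\Gamma(c)=\Gamma_{c',c}(c)$, so $M_{c',c}=G$ near $x$. If $x=c\one$, the slice is $\{y:y_i=c\}$ for some $i$, and on this slice
$$
G(y)=c^\eps(k-1)\Big(\prod_{j\neq i}y_j\Big)^{\eps}\leq c^\eps\sum_{j\neq i}y_j=L_c(m(y)).
$$
Also $G(y)\leq\Gamma(m(y))$. For $y$ near $x$, $\Gamma_{c',c}(m(y))$ equals $L_c(m(y))$ or $\Gamma(m(y))$, so again $M_{c',c}=G$. The case $m(x)=c'$ is identical.
\end{proof}

\begin{lemma}\label{lem:B}
Let $\rho\in(0,1)$, with $\alpha,\beta,q$ as in Section \ref{sec:main}. There is an admissible function $B$ such that
\begin{equation}\label{eq:major}
B(x)\geq\big(1-\alpha\beta\,m(x)\big)^+\qquad\text{whenever }\prod_ix_i\geq\rho\,m(x)^k,
\end{equation}
and
\begin{equation}\label{eq:diag}
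B(z\one)=\begin{cases}
\beta q(1-\alpha)\,z^{-\alpha/(1-\alpha)}&\text{if }z\geq1,\\[1mm]
1-\alpha\beta z+\alpha(1-q)(\beta-1)\,z^{\beta/(\beta-1)}&\text{if }0<z\leq1.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Construction.} Put
$$
\sigma=\frac1{1-\alpha}+\eps,\qquad\sigma'=\frac1{\beta-1}-\eps.
$$
Then $\sigma>\eps$, and $\sigma'>0$ because $\beta<k$. Raising $\psi(\alpha)=\psi(\beta)=\rho$ to the power $\eps$ gives
\begin{equation}\label{eq:ident}
\frac{\rho^\eps}{\alpha^\eps}=\eps(k-\alpha)=\frac{\sigma}{\sigma-\eps},\qquad
\frac{\rho^\eps}{\beta^\eps}=\eps(k-\beta)=\frac{\sigma'}{\sigma'+\eps}.
\end{equation}
Let $c'<1<c$ be auxiliary random numbers with $\Pr(c>s)=s^{-\sigma}$ for $s\geq1$ and $\Pr(c'<s)=s^{\sigma'}$ for $0\leq s\leq1$. In this proof $\E$ denotes expectation over $(c',c)$. For $t\in\{\alpha,\beta\}$ let
$$
\Lambda_t(m)=\eps(k-t)(km-1/t).
$$
By (\ref{eq:ident}), $\Lambda_t$ is the tangent of $\rho^\eps\Gamma$ at $1/t$. Moreover
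\begin{equation}\label{eq:diff}
\Lambda_\beta(m)-\Lambda_\alpha(m)=K(1-\alpha\beta m),\qquad\text{where }K=\frac{k\eps(\beta-\alpha)}{\alpha\beta}.
\end{equation}
Define
$$
B(x)=\frac{\E\,M_{c',c}(x)-\Lambda_\alpha(m(x))}{K}.
$$
We have $-1\leq M_{c',c}\leq kc^\eps m$, and $\E\,c^\eps<\infty$. So $B$ is admissible by Lemma \ref{lem:M} and dominated convergence.

\medskip
\textit{Proof of (\ref{eq:major}).} If $\prod_ix_i\geq\rho\,m(x)^k$, then $G(x)\geq\rho^\eps\Gamma(m(x))$. Hence $\E\,M_{c',c}(x)\geq\varphi(m(x))$, where
$$
\varphi(m)=\E\min\big\{\rho^\eps\Gamma(m),\,\Gamma_{c',c}(m)\big\}.
$$
The ratio $L_s(m)/\Gamma(m)$ equals $\psi(s/m)^\eps$ if $s\leq km$, and is negative otherwise. So $L_s(m)\geq\rho^\eps\Gamma(m)$ if and only if $\alpha\leq s/m\leq\beta$. The minimum inside $\varphi$ is therefore $L_c(m)$ if $c<\alpha m$, it is $L_{c'}(m)$ if $c'>\beta m$, and it is $\rho^\eps\Gamma(m)$ otherwise.

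In particular $\varphi=\rho^\eps\Gamma$ on $[1/\beta,1/\alpha]$. The minimum is locally Lipschitz in $m$, uniformly in $(c',c)$, so we may differentiate under the expectation. Using (\ref{eq:ident}), for $m>1/\alpha$ we get
$$
\frac{\varphi'(m)}k=\rho^\eps m^\eps(\alpha m)^{-\sigma}+\int_1^{\alpha m}\sigma s^{\eps-\sigma-1}\,ds=\frac\sigma{\sigma-\eps}=\eps(k-\alpha),
$$
and for $m<1/\beta$ we get
$$
\frac{\varphi'(m)}k=\rho^\eps m^\eps(\beta m)^{\sigma'}+\int_{\beta m}^1\sigma's^{\eps+\sigma'-1}\,ds=\frac{\sigma'}{\sigma'+\eps}=\eps(k-\beta).
$$
Thus $\varphi$ is the function $\rho^\eps\Gamma$ on $[1/\beta,1/\alpha]$, continued on either side by its tangents $\Lambda_\beta$ and $\Lambda_\alpha$. It is convex, so $\varphi\geq\max\{\Lambda_\alpha,\Lambda_\beta\}$. Now (\ref{eq:major}) follows from (\ref{eq:diff}).

\medskip
\textit{Proof of (\ref{eq:diag}).} Since $G(z\one)=\Gamma(z)\geq\Gamma_{c',c}(z)$, the function $D(z)=B(z\one)$ equals $(\E\,\Gamma_{c',c}(z)-\Lambda_\alpha(z))/K$. Hence
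$$
D(1)=\frac{k-1-\Lambda_\alpha(1)}K=\beta q(1-\alpha),\qquad D'(1)=\frac{k-k\eps(k-\alpha)}K=-\alpha\beta q,
$$
and
$$
D''(z)=\frac{k\eps z^{\eps-1}}K\Pr(c'<z<c)=\frac{\alpha\beta}{\beta-\alpha}\times
\begin{cases}z^{-1-1/(1-\alpha)}&\text{if }z\geq1,\\ z^{-1+1/(\beta-1)}&\text{if }z\leq1.\end{cases}
$$
Each branch of (\ref{eq:diag}) has this second derivative, and has this value and slope at $z=1$.
\end{proof}

All our lower bounds use information that excludes events one at a time.

\begin{lemma}\label{lem:elim}
Let $D_1,\dots,D_N$ be disjoint non-null events, put $E_j=S\setminus(D_1\cup\dots\cup D_j)$, and suppose that $E_N$ is non-null. Let $\Pa_j=\{D_1,\dots,D_j,E_j\}$. If expert $i_j$ is in charge when $D_j$ is tested, that is, at the node $(j-1,E_{j-1})$, then
$$
R(E_N)=\prod_{j=1}^N\frac1{1+o_j}\geq\exp\Big(-\sum_{j=1}^No_j\Big),\qquad\text{where }o_j=\frac{P_{i_j}(D_j)}{P_{i_j}(E_j)}.
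$$
\end{lemma}

\begin{proof}
We have $R(E_j\mid E_{j-1})=P_{i_j}(E_j)/P_{i_j}(E_{j-1})=1/(1+o_j)\geq e^{-o_j}$.
\end{proof}

We call $o_j$ the \emph{odds} of the $j$-th test. For $t\in(0,k)$, let $v^i(t)\in(0,\infty)^k$ have $i$-th coordinate $t$ and all other coordinates $(k-t)/(k-1)$. Its coordinates have mean $1$ and product $\psi(t)$. Moreover
\begin{equation}\label{eq:v}
\frac1k\sum_{i=1}^kv^i(t)=\one,\qquad q\,v^i(\beta)+(1-q)\,v^i(\alpha)=\one.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:least}}]
Fix $f$ and a node $(t,E)$ with $t<T$. Let $g$ be constant on each $F\in\Pa_{t+1}$, with utility $J_{t+1,F}(f)$ there. By (a) and (b), $J_{t,E}(f)=J_{t,E}(g)$. By (c),
$$
J_{t,E}(f)\leq\sum_{F\in\Pa_{t+1}}P_i(F\mid E)\,J_{t+1,F}(f)\qquad\text{for every }i.
$$
Given a pasting $R$, apply this at each node with the expert in charge, and apply (c) at date $T$. This gives $J_{0,S}(f)\leq\int u(f)\,dR$.
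\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:exact}}]
\textit{Part (i).} Let $R$ be a pasting and $p=\Pb(A)$. The cases $p=0$ and $p=1$ are trivial. For $z>0$, the function $x\mapsto B(zx)$ is admissible, and by (\ref{eq:Z}) the vector $zZ$ satisfies the condition in (\ref{eq:major}). Lemma \ref{lem:mart} gives
$$
R(A)-\alpha\beta zp=\E_R\big[\big(1-\alpha\beta\,m(zZ)\big)1_A\big]\leq\E_R\,B(zZ)\leq B(z\one).
$$
If $p\leq q$, take $z=(q/p)^{1-\alpha}\geq1$. By (\ref{eq:diag}),
$$
R(A)\leq\alpha\beta q(p/q)^\alpha+\beta q(1-\alpha)(p/q)^\alpha=\Phi(p).
$$
If $p\geq q$, put $w=(1-p)/(1-q)$ and take $z=w^{\beta-1}\leq1$. Then $z(1-p)=(1-q)w^\beta$, and
$$
R(A)\leq1-\alpha\beta(1-q)w^\beta+\alpha(1-q)(\beta-1)w^\beta=\Phi(p).
$$

\medskip
\textit{Part (ii).} If $p\leq q$, put $w=p/q$ and $t=\alpha$. If $p>q$, put $w=(1-p)/(1-q)$ and $t=\beta$. Fix $n\geq1$ and let $\lambda=w^{1/n}$. For $1\leq j\leq n$ and $1\leq i\leq k$, we create states with the following vectors of probabilities $(P_1(s),\dots,P_k(s))$:
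$$
(j,i):\ \frac{\lambda^{j-1}(1-\lambda)}k\,v^i(t),\qquad
(+,i):\ \frac{wq}k\,v^i(\beta),\qquad
(-,i):\ \frac{w(1-q)}k\,v^i(\alpha).
$$
If $w=1$ the states $(j,i)$ are omitted. By (\ref{eq:v}), every expert gives mass $\lambda^{j-1}(1-\lambda)$ to the states $(j,\cdot)$, mass $wq$ to the states $(+,\cdot)$, and mass $w(1-q)$ to the states $(-,\cdot)$. So this is a board, and $\gamma=\rho$ at every state.

First test the states $(j,i)$ in lexicographic order, with expert $i$ in charge when $(j,i)$ is tested. The mass left after that test lies between $\lambda^j$ and $\lambda^{j-1}$ for every expert. So the odds of each of the $nk$ tests lie between $t(1-\lambda)/k$ and $t(1-\lambda)/(k\lambda)$. As $n\to\infty$ we have $\lambda\to1$ and $n(1-\lambda)\to-\log w$. By Lemma \ref{lem:elim}, the $R$-probability $\pi_n$ of the states $(\pm,\cdot)$ tends to $w^t$.

At the last date reveal $i$, and put expert $i$ in charge of the cell $\{(+,i),(-,i)\}$. This expert gives $(+,i)$ conditional probability $\beta q$ and $(-,i)$ conditional probability $\alpha(1-q)$.

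If $p\leq q$, let $A$ consist of the states $(+,\cdot)$. Every expert gives $A$ probability $wq=p$, and $R(A)=\beta q\,\pi_n\to\Phi(p)$. If $p>q$, let $A$ be the complement of the states $(-,\cdot)$. Every expert gives $A$ probability $1-w(1-q)=p$, and $R(A)=1-\alpha(1-q)\pi_n\to\Phi(p)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:margin}}]
Put $p=(d^+-\mu)/(d^++d^-)\in(0,1)$ and $h=(d^+-u(f)+u(g))/(d^++d^-)$. The hypotheses on $f,g$ in (i) say that $0\leq h\leq1$ and $\int h\,dP_i\leq p$ for all $i$. The conclusion says that $\int h\,dR\leq d^+/(d^++d^-)$ for all $R\in r_\Pi(\C)$. By Theorem \ref{th:exact}(i), and since $\Phi$ is concave and increasing,
$$
\int h\,dR=\int_0^1R(h>s)\,ds\leq\int_0^1\Phi\big(\Pb(h>s)\big)\,ds\leq\Phi(p).
$$
So (ii) implies (i). If (ii) fails, Theorem \ref{th:exact}(ii) provides an event $A$ with $P_i(A)=p$ for all $i$ and $\Rb(A)>d^+/(d^++d^-)$. Take $g$ constant with $u(g)=0$, and take $u(f)=d^+-(d^++d^-)1_A$. Every expert values $f$ at $\mu$, while $I_\Pi(f)<0$.
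\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:two}}]
The implication (ii)$\Rightarrow$(i) follows from (\ref{eq:MC}) and the countable additivity of $\Pb$. Write $\ell=dP_2/dP_1$, and note that $a_n$ and $b_n$ are nondecreasing.

\medskip
\textit{(iii)$\Rightarrow$(ii).} For $c,d\in(0,1]$ let
$$
H(x)=\Big(1-\frac{x_1}c\Big)\Big(1-\frac{x_2}d\Big)-\Big(\frac{x_1}c-1\Big)^+\Big(\frac{x_2}d-1\Big)^+.
$$
The first term is affine, and the subtracted term convex, in each variable separately.\footnote{The product of two positive parts is a classical test function in the study of separate convexity; see \v{S}ver\'ak \cite{Sverak}.} With $s=1-x_1/c$ and $t=1-x_2/d$ we have $H=s^+t^+-s^+t^--s^-t^+$. So $H$ is admissible, and $H(\one)=0$. For any pasting $R$, Lemma \ref{lem:mart} gives
\begin{equation}\label{eq:box}
\E_R\Big[\Big(1-\frac{Z_1}c\Big)^+\Big(1-\frac{Z_2}d\Big)^+\Big]\leq
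\E_R\Big[\frac{Z_2}d1_{\{Z_1<c\}}\Big]+\E_R\Big[\frac{Z_1}c1_{\{Z_2<d\}}\Big].
\end{equation}
For $n\geq1$ put
$$
w_n=\frac1{\sqrt{a_{2n}b_{2n}}},\qquad c_n=\frac{2^{-n}}{\sqrt{b_{2n}}},\qquad d_n=\frac{2^{-n}}{\sqrt{a_{2n}}}.
$$
By (iii) and monotonicity, $\sum_nw_n=\infty$. Also $w_nb_{2n}/d_n=1/c_n$ and $w_n/d_n\leq2^n$. Since $Z_2=\ell Z_1$, splitting according to whether $\ell\leq b_{2n}$ gives
$$
w_n\,\E_R\Big[\frac{Z_2}{d_n}1_{\{Z_1<c_n\}}\Big]\leq\E_R\Big[\frac{Z_1}{c_n}1_{\{Z_1<c_n\}}\Big]+2^nP_2(\ell>b_{2n}).
$$
We sum over $n$. Because $c_{n+1}\leq c_n/2$, we have $\sum_n(Z_1/c_n)1_{\{Z_1<c_n\}}\leq2$ pointwise. Because $P_2\leq2\Pb$, we have $2^nP_2(\ell>b_{2n})\leq2^{1-n}$. The total is at most $4$. The second term on the right of (\ref{eq:box}) is symmetric. Therefore
$$
\sum_{n\geq1}w_n\,\E_R\Big[\Big(1-\frac{Z_1}{c_n}\Big)^+\Big(1-\frac{Z_2}{d_n}\Big)^+\Big]\leq8.
$$
These expectations are nonincreasing in $n$, so the $N$-th is at most $8/(w_1+\dots+w_N)$. Finally, $1\leq(1-y_1)^+(1-y_2)^++y_1+y_2$ for all $y_1,y_2\geq0$. Take $y_1=Z_1/c_N$ and $y_2=Z_2/d_N$, and integrate over $A$:
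$$
R(A)\leq\frac8{w_1+\dots+w_N}+\frac{P_1(A)}{c_N}+\frac{P_2(A)}{d_N}.
$$
The right side does not depend on $\Pi$ or $R$. Choosing first $N$ and then $\delta$ proves (ii).

\medskip
\textit{(i)$\Rightarrow$(iii).} Suppose that the series converges. Then $P_1\neq P_2$, so the number $\kappa=\min\{\Pb(\ell>1),\Pb(\ell<1)\}$ lies in $(0,1/2]$. We have $\Pb(\ell\geq b_n)\geq\kappa2^{-n}$. This follows from the minimality of $b_n$ if $b_n>1$, and from the definition of $\kappa$ if $b_n=1$. Likewise $\Pb(1/\ell\geq a_n)\geq\kappa2^{-n}$.

Since $\Pb$ is atomless, there is a random variable $\xi$, uniform on $(0,1)$ under $\Pb$, of which $\ell$ is almost surely a nonincreasing function. Up to null sets, $\ell\geq b_n$ on $\{\xi<\kappa2^{-n}\}$ and $1/\ell\geq a_n$ on $\{1-\xi<\kappa2^{-n}\}$. In particular $P_2\geq\Pb$ on the first set and $P_1\geq\Pb$ on the second. By atomlessness we can choose, for $n\geq1$, events
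$$
D_n\subseteq\{\kappa2^{-n-1}<\xi<\kappa2^{-n}\},\qquad D_n'\subseteq\{\kappa2^{-n-1}<1-\xi<\kappa2^{-n}\}
$$
such that
$$
P_2(D_n)=\frac{\kappa2^{-n-1}}{\sqrt{a_{n-1}}},\qquad P_1(D_n')=\frac{\kappa2^{-n-1}}{\sqrt{b_n}}.
$$
These events are pairwise disjoint, so $A_n=\bigcup_{j\geq n}(D_j\cup D'_j)$ decreases to $\emptyset$.

Let $\Pi$ test the non-null events $S\setminus A_1,D_1,D_1',D_2,D_2',\dots$ in this order. Expert 1 is in charge of the first test and of each test of a $D_n$, and expert 2 of each test of a $D_n'$. The event left after testing $D_n$ contains $D_n'$, and the event left after testing $D_n'$ contains $D_{n+1}$. So the odds of these two tests are at most, respectively,
$$
\frac{P_2(D_n)/b_n}{P_1(D_n')}=\frac1{\sqrt{a_{n-1}b_n}}\leq\frac1{\sqrt{a_{n-1}b_{n-1}}}
\qquad\text{and}\qquad
\frac{P_1(D_n')/a_n}{P_2(D_{n+1})}=\frac2{\sqrt{a_nb_n}}.
$$
By Lemma \ref{lem:elim}, for every $n$,
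$$
\Rb(A_n)\geq P_1(A_1)\exp\Big(-3\sum_{j\geq0}\frac1{\sqrt{a_jb_j}}\Big)>0.
$$
Hence (\ref{eq:MC}) fails.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:many}}]
\textit{Part (i).} Let $R$ be a pasting, write $m=m(Z)$, and fix $c\in(0,1]$. The function $H(x)=c^{-\eps}\big(M_{0,c}(x)-L_c(m(x))\big)$ is admissible, and $H(\one)=0$. We claim that
\begin{equation}\label{eq:weak}
H(Z)\geq c\,1_{\{m\leq c\}}-km\,1_{\{\gamma m<ec\}}.
\end{equation}
If $m\leq c$, then $\gamma m<ec$ and $M_{0,c}(Z)=G(Z)\geq0$, so $H(Z)\geq c-km$. If $m>c$, then
$$
H(Z)=\min\{c^{-\eps}G(Z)-km+c,\,0\}\geq-km.
$$
If in addition $\gamma m\geq ec$, then by (\ref{eq:Z}) and $e^\eps\geq1+\eps$,
$$
c^{-\eps}G(Z)=(k-1)(\gamma m/c)^\eps\,m\geq(k-1)(1+\eps)m=km,
$$
so $H(Z)=0$. This proves (\ref{eq:weak}).

Lemma \ref{lem:mart} now gives $c\,R(m\leq c)\leq k\,\E_R[m1_{\{\gamma m<ec\}}]$. Take $c=2^{-n}$, multiply by $2^n\rho_{2n}$, and split according to whether $\gamma<\rho_{2n}$:
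$$
\rho_{2n}\,R(m\leq2^{-n})\leq k\,2^n\,\Pb(\gamma<\rho_{2n})+k\,\E_R\big[2^n\gamma m\,1_{\{2^n\gamma m<e\}}\big].
$$
The first term on the right is at most $k2^{-n}$. The random variables in the second term sum over $n$ to at most $2e$. Hence
$$
\sum_{n\geq1}\rho_{2n}\,R(m\leq2^{-n})\leq k(1+2e)<7k.
$$
The probabilities $R(m\leq2^{-n})$ are nonincreasing, and $R(A)\leq R(m\leq2^{-N})+2^N\Pb(A)$ because $m=d\Pb/dR$. The stated bound follows. Since $\rho_n$ is nonincreasing, $\sum_n\rho_n=\infty$ implies $\sum_n\rho_{2n}=\infty$, which gives the last assertion.

\medskip
\textit{Part (ii).} For $\xi\in(0,1)$ let $Q(\xi)=\max\{r:\nu((0,r))\leq\xi\}$. This is a quantile function of $\nu$, and $\rho_n=Q(2^{-n})$. Let $t(\xi)\in(0,1]$ solve $\psi(t(\xi))=Q(\xi)$. Then $t(\xi)\leq Q(\xi)$.

Give $S=(0,1)\times\{1,\dots,k\}$ the uniform probability, and let $v^i(t(\xi))$ be the vector of the experts' densities at $(\xi,i)$. By (\ref{eq:v}) this defines a board. Its average belief is uniform, and $\gamma(\xi,i)=Q(\xi)$ has distribution $\nu$.

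For $n\geq1$ put $A_n=(0,2^{-n}]\times\{1,\dots,k\}$ and $D_{n,i}=(2^{-n-1},2^{-n}]\times\{i\}$. Every expert gives $A_n$ probability $2^{-n}$, and $A_n\downarrow\emptyset$. Let $\Pi$ test $S\setminus A_1$ and then the events $D_{n,i}$ in lexicographic order, with expert $i$ in charge when $D_{n,i}$ is tested. We have $P_i(D_{n,i})\leq2^{-n-1}\rho_n/k$, and the event left after this test contains $A_{n+1}$. So the odds are at most $\rho_n/k$. By Lemma \ref{lem:elim}, $\Rb(A_n)\geq\frac12\exp(-\sum_j\rho_j)>0$ for every $n$, and (\ref{eq:MC}) fails.
\end{proof}

\end{document}
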